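# A SHORT CONSISTENCY PROOF FOR NEURAL NETWORK LEAST SQUARES WITH TWICE CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Idiou, Bourezaz and Laroussi on the $L_2$ consistency of a least squares network with one hidden layer and a bounded, twice censored response. The setting is the one their argument requires. The activation is bounded, monotone and nonconstant, and the output weights have $\ell_1$ norm at most $\beta_n$. Censoring is independent, has no atoms in $(0,\infty)$, and leaves the response uncensored with conditional probability bounded away from zero. The main observation is that the weighted squared loss is a signed mixture of indicators of intersections of three half-spaces. Convergence holds almost surely and in mean when the width and $\beta_n$ tend to infinity and $\beta_n^4\log n/n\to0$, which is weaker than the original growth conditions.

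*Keywords.* Neural networks, least squares, twice censored data, strong consistency, half-spaces.

*2020 Mathematics Subject Classification.* Primary 62G08; Secondary 62G20, 62N02.

## 1. Introduction

Consistency of network regression rests on an approximation theorem and a uniform law of large numbers. The first goes back to Cybenko (1989) [6] and Hornik (1991) [11], and the second to Vapnik and Chervonenkis (1971) [17]. Lugosi and Zeger (1995) [15] combined them for complete data, and their argument is presented in Chapter 16 of Györfi et al. (2002) [10]. Kohler et al. (2002) [14] studied regression under right censoring. For twice censored data, Patilea and Rolin (2006) [16] constructed product-limit estimators, which Kebabi et al. (2011) [13] used to weight a least squares criterion. Idiou, Bourezaz and Laroussi (2025) [12, Theorem 3.1] then treated the minimizer of this criterion over networks.

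The proof in [12] follows [10]. It uses truncated function classes, a deviation inequality involving random covering numbers, bounds on these numbers in terms of VC dimension, and covering lemmas for sums and products. The other standard route to a uniform law for networks uses Rademacher complexities, as in Bartlett and Mendelson (2002) [4] and Bach (2017) [1]. Besides symmetrization and a bound for a single neuron, it needs a contraction theorem to remove the loss and a concentration inequality to reach almost sure convergence. On either route the estimated censoring weights must also be replaced by the true ones. Doing so inside the uniform law multiplies their error by a factor of order $\beta_n^2$.

The proof below uses no covering numbers, truncated classes, contraction theorem or separate concentration theorem. We regard the response and its censoring weight as two more coordinates of the observation. Expanding the square then reduces the uniform law for networks to one fixed family of sets, which is handled by counting. We compare estimated and true weights through their ratio, so no rate is needed for them. Apart from textbook analysis and probability, the only result quoted is the convergence of the product-limit estimators [16]. It is also an input of [12], and it involves neither covariates nor networks.

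The ingredients have earlier sources. Viewing sigmoidal networks as mixtures of half-spaces is due to Barron (1992) [2]; see also Gurvits and Koiran (1997) [9]. Expanding a squared loss over an $\ell_1$ ball is the device used by Greenshtein and Ritov (2004) [8] for linear predictors, where it leads to the same radius $o((n/\log n)^{1/4})$. That the size of the weights matters more than their number is the message of Bartlett (1997) [3]. Our contribution is the way these ideas are combined and applied to the censored criterion.

We first describe the network class, the estimator and the assumptions. We then prove the theorem, and close with examples that explain the assumptions.

## 2. Neural network class and censoring model

Let $X$ be a random vector in $\mathbb R^d$ with law $\mu$, and let $0\le Y\le K$. Put $q(x)=E(Y\mid X=x)$, and write $\|\cdot\|$ for the norm of $L_2(\mu)$.

The activation $\sigma$ is bounded, monotone and nonconstant. Thus $\sigma=\alpha+\gamma\sigma_0$, where $\gamma\ne0$ and $\sigma_0$ is nondecreasing with limits $0$ at $-\infty$ and $1$ at $+\infty$. Set $M=\max(1,|\alpha|+|\gamma|)$. A *network* is a function
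$$
g(x)=\zeta_0+\sum_{j=1}^{k}\zeta_j\,\sigma(\varpi_j\cdot x+\nu_j),\qquad \varpi_j\in\mathbb R^d,\quad \nu_j,\zeta_j\in\mathbb R. \tag{2.1}
$$
The class $\mathcal F_n$ consists of the networks with $k=k_n$ and $\sum_{j=0}^{k_n}|\zeta_j|\le\beta_n$. Our $\beta_n$ is the Ł$_n$ of [12].

Let $L,R\ge0$ be censoring variables, with $F_L(t)=P(L\le t)$ and $S_R(t)=P(R>t)$. From i.i.d. copies of $(X,Y,L,R)$ one observes $(X_i,Z_i,A_i)$, $1\le i\le n$, where
$$
Z=\max(\min(Y,R),L),\qquad
A=\begin{cases}0&\text{if } L<Y<R,\\ 1&\text{if } L<R\le Y,\\ 2&\text{if } \min(Y,R)\le L.\end{cases}
$$

Let $Z'_1<Z'_2<\cdots$ be the distinct observed values. Let $D_{kj}$ count the observations with $(Z_i,A_i)=(Z'_j,k)$, let $N_j$ count those with $Z_i\le Z'_j$, and set $N_0=0$. The product-limit estimators of [16] are
$$
F_n(t)=\prod_{j:Z'_j>t}\Big(1-\frac{D_{2j}}{N_j}\Big),\qquad
S_n(t)=\prod_{j:Z'_j\le t}\Big(1-\frac{D_{1j}}{nF_n(Z'_j-)-N_{j-1}}\Big).
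$$
A fraction with zero denominator is read as $0$. The least squares criterion is
$$
\widehat J_n(g)=\frac1n\sum_{i=1}^n\widehat W_i\,(g(X_i)-Z_i)^2,\qquad
\widehat W_i=\frac{1_{\{A_i=0\}}}{S_n(Z_i)F_n(Z_i)}.
$$
Let $\tilde q_n\in\mathcal F_n$ be any measurable choice with
$$
\widehat J_n(\tilde q_n)\le\inf_{g\in\mathcal F_n}\widehat J_n(g)+\eta_n,\qquad 0\le\eta_n\to0, \tag{2.2}
$$
and put $q_n=\max(0,\min(\tilde q_n,K))$. The estimator of [12] is the case $\eta_n=0$. Allowing $\eta_n>0$ covers the possibility that the infimum is not attained.

The hypotheses listed in [12] are the following.

- **H1**: $Y$, $R$ and $L$ are independent.
- **H2**: $(R,L)$ is independent of $(X,Y)$.
- **H3**: $F_L$ and $S_R$ are continuous on $(0,\infty)$.
- **H4**: For some $0\le a<b$ with $F_L(a)>0$ and $S_R(b)>0$, we have $a<Z<b$ almost surely on $\{A=0\}$.

We also state explicitly the identifiability condition

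- **(I)**: $P(A=0\mid Y)>0$ almost surely.

Condition (I) is not listed in [12]. It is used in equation (3.2) there, which identifies the expected weighted loss with the risk, and the theorem is false without it. Likewise, [12] places no explicit condition on $\sigma$, but relies on the results of [10] for squashing functions, all of which are allowed here. Section 4 discusses both points. We have also restored the absolute values in the constraint on the $\zeta_j$, as in [10], and corrected misprints in $Z$, $F_n$ and $S_n$ according to [16].

Put $\pi=S_RF_L$ and $B=1/(S_R(b)F_L(a))$. By H4 and (I), $a<Y<b$ almost surely. By H1–H3, $P(A=0\mid X,Y)=\pi(Y)\ge1/B$. Hence the true weight $W=1_{\{A=0\}}/\pi(Y)$ satisfies
$$
0\le W\le B,\qquad E(W\mid X,Y)=1. \tag{2.3}
$$

For the estimated weights, write $H(t)=P(Z\le t)$ and $H_k(dt)=P(Z\in dt,A=k)$. Patilea and Rolin (2006) proved the following for any i.i.d. sample with $H_0(\{0\})=H_1(\{0\})=0$, a condition that holds here because $L\ge0$.

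> *Almost surely, $F_n\to F$ and $S_n\to S$ uniformly, where $F$ is the distribution function with reverse hazard measure $H_2(dt)/H(t)$, and $S$ is the survival function with hazard measure $H_1(dt)/(F(t-)-H(t-))$.*

For $F_n$, see Theorem 6.1 of [16] and the first sentence of the proof of Lemma 6.3. For $S_n$, see Corollary 6.4(b), with the labels $0$ and $1$ exchanged and the hazard written as in Section 4 of that paper.

To identify these limits, let $\tau=\inf\{t:H(t)>0\}$ and $G(t)=P(\min(Y,R)\le t)$. Since $P(A=0)>0$, we have $\tau\le b$, so $c=S_R(\tau)$ is positive. From $H=GF_L$ and $H_2(dt)=G(t)F_L(dt)$ we get $F=F_L$ on $[\tau,\infty)$. The measure $H_1$ has no atoms, so it is carried by $(\tau,\infty)$. On that interval,
$$
\begin{aligned}
H_1(dt)&=F_L(t)P(Y\ge t)\,P(R\in dt),\\
F(t-)-H(t-)&=F_L(t)P(Y\ge t)\,S_R(t).
\end{aligned}
$$
Therefore $S(t)=S_R(t)/c$ whenever $t\ge\tau$ and $P(Y\ge t)>0$.

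Almost surely every uncensored $Z_i$ is such a point, and at these points $SF=\pi/c\ge1/(cB)$. Uniform convergence thus gives, almost surely, numbers $\rho_n\to1$ such that for all large $n$,
$$
\rho_n^{-1}\,cW_i\le\widehat W_i\le\rho_n\,cW_i,\qquad 1\le i\le n. \tag{2.4}
$$
The constant $c$ may be smaller than $1$, but it will cancel.

## 3. Consistency of the censored neural network estimator

**Theorem 3.1.** *Let $0\le Y\le K$, let $\sigma$ be bounded, monotone and nonconstant, and assume H1–H4 and (I). Suppose that $k_n\to\infty$, $\beta_n\to\infty$ and*
$$
\frac{k_n\beta_n^4\log(k_n\beta_n^2)}{n}\to0, \tag{3.1}
$$
*or, in place of (3.1), only that*
$$
\frac{\beta_n^4\log n}{n}\to0. \tag{3.2}
$$
*Then*
$$
\int(q_n-q)^2\,d\mu\to0\quad\text{almost surely},\qquad E\int(q_n-q)^2\,d\mu\to0.
$$

This contains both assertions of [12, Theorem 3.1]. The extra condition $\beta_n^4/n^{1-\lambda}\to0$, imposed there for almost sure convergence, is not needed.

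*Proof.* For each $n$, either $\beta_n^4\le\sqrt n$ or $\log n\le4\log(k_n\beta_n^2)$. So (3.1) implies (3.2), and we assume the latter. Define
$$
J(g)=E(g(X)-Y)^2,\qquad J_n(g)=\frac1n\sum_{i=1}^nW_i\,(g(X_i)-Y_i)^2,
$$
and put $\delta_n=\sup_{g\in\mathcal F_n}|J_n(g)-J(g)|$. We have $J(g)=J(q)+\|g-q\|^2$, and (2.3) gives $J(g)=E[W(g(X)-Y)^2]$.

**Step 1. The basic inequality.** Squared errors are nonnegative, and $Z_i=Y_i$ when $A_i=0$. So (2.4) gives $\rho_n^{-1}cJ_n\le\widehat J_n\le\rho_ncJ_n$. Any fixed network $g$ belongs to $\mathcal F_n$ for large $n$, and then (2.2) yields
$$
J(\tilde q_n)-\delta_n\le J_n(\tilde q_n)\le\rho_n^2J_n(g)+\frac{\rho_n\eta_n}{c}\le\rho_n^2\big(J(g)+\delta_n\big)+\frac{\rho_n\eta_n}{c}.
$$
Consequently, on the event where (2.4) holds and $\delta_n\to0$,
$$
\limsup_{n\to\infty}\|\tilde q_n-q\|^2\le\inf_{g\text{ network}}\|g-q\|^2. \tag{3.3}
$$

**Step 2. The infimum is zero.** We recall the argument of [6, 11]. Networks form a vector space. Let $h\in L_2(\mu)$ be orthogonal to it. As $m\to\infty$, the networks $\sigma_0(m(u\cdot x-s)-\sqrt m)$ converge boundedly to $1_{\{u\cdot x>s\}}$. Hence, for every $u$, the image of the finite signed measure $h\,d\mu$ under $x\mapsto u\cdot x$ vanishes on all half-lines $(s,\infty)$, and is therefore zero. Thus $\int e^{iu\cdot x}h(x)\,\mu(dx)=0$ for all $u$, and $h=0$ by uniqueness of Fourier transforms. So networks are dense in $L_2(\mu)$.

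**Step 3. From networks to half-spaces.** Let $Q$ be the law of $V=(X,Y,W)\in\mathbb R^{d+2}$, and let $Q_n$ be the empirical law of $V_1,\dots,V_n$. A half-space is a set $\{v:u\cdot v>s\}$ or $\{v:u\cdot v\ge s\}$, with $u=0$ allowed. Put
$$
\Delta_n=\sup\big\{|Q_n(C)-Q(C)|:\ C\text{ is an intersection of three half-spaces}\big\}.
$$

Call $r(v)=\phi(u\cdot v)$ a *ramp* if $\phi:\mathbb R\to[0,1]$ is nondecreasing. Its level sets $\{r>s\}$ are half-spaces. For any three ramps,
$$
r_1r_2r_3=\int_{[0,1]^3}1_{\{r_1>s_1\}\cap\{r_2>s_2\}\cap\{r_3>s_3\}}\,ds_1\,ds_2\,ds_3,
$$
so Fubini's theorem gives $\big|\int r_1r_2r_3\,d(Q_n-Q)\big|\le\Delta_n$.

Each of $1$, $\sigma_0(\varpi\cdot X+\nu)$, $Y/K$ and $W/B$ is a ramp evaluated at $V$. For the last two, take for $\phi$ the identity clipped to $[0,1]$. For $g\in\mathcal F_n$ we can therefore find ramps $r$ and $r_j$ with
$$
W=B\,r(V),\qquad g(X)-Y=\sum_j\theta_j\,r_j(V),\qquad\sum_j|\theta_j|\le M\beta_n+K.
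$$
Then $W(g(X)-Y)^2=B\sum_{j,l}\theta_j\theta_l\,(r\,r_jr_l)(V)$. Bounding term by term, we obtain
$$
\delta_n\le B\,(M\beta_n+K)^2\,\Delta_n. \tag{3.4}
$$

**Step 4. Counting.** It remains to check the classical estimate
$$
\Delta_n=O\big(\sqrt{\log n/n}\big)\quad\text{almost surely}. \tag{3.5}
$$
For completeness we include its proof, which follows [5, 7, 17]. The indicator of a half-space is a pointwise limit of indicators of half-spaces with rational coefficients. We may thus restrict $C$ to a countable family, and all the suprema below are measurable.

First, $N$ hyperplanes divide $\mathbb R^m$ into at most $(N+1)^m$ regions. Indeed, by induction, the last hyperplane adds at most $N^{m-1}$ regions to at most $N^m$ existing ones.

Now fix $v_1,\dots,v_{2n}\in\mathbb R^{d+2}$. Given a half-space, we may shift $s$ slightly so that it selects the same points and $u\cdot v_i\ne s$ for all $i$. The selected subset depends only on the region containing $(u,s)$, among those cut out of $\mathbb R^{d+3}$ by the $2n$ hyperplanes $\{(u,s):u\cdot v_i=s\}$. Hence the sets $C$ select at most $(2n+1)^{3d+9}$ different subsets.

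Take an independent copy $V'_1,\dots,V'_n$ of the sample and independent fair signs $\varepsilon_i$. Put $\xi_i(C)=1_C(V_i)-1_C(V'_i)$. For $t>0$,
$$
\begin{aligned}
E\cosh(tn\Delta_n)&\le E\sup_C\cosh\Big(t\sum_i\xi_i(C)\Big)\\
&=E\sup_C\cosh\Big(t\sum_i\varepsilon_i\xi_i(C)\Big)\le(2n+1)^{3d+9}e^{nt^2/2}.
\end{aligned}
$$
The first step is Jensen's inequality. The second holds because exchanging $V_i$ and $V'_i$ preserves the joint law. For the third, condition on both samples and bound the supremum by the sum over the distinct vectors $(\xi_i(C))_i$. Each term has conditional mean $\prod_i\cosh(t\xi_i(C))\le e^{nt^2/2}$.

Since $\cosh(nt^2)\ge e^{nt^2}/2$, Markov's inequality gives
$$
P(\Delta_n>t)\le2(2n+1)^{3d+9}e^{-nt^2/2}.
$$
For $t^2=(6d+22)\log n/n$ this is $O(n^{-2})$, and the Borel–Cantelli lemma proves (3.5).

**Conclusion.** By (3.2), (3.4) and (3.5), $\delta_n\to0$ almost surely. By (3.3) and Step 2, $\|\tilde q_n-q\|\to0$ almost surely. Since $0\le q\le K$, we have $|q_n-q|\le\min(|\tilde q_n-q|,K)$. This gives the almost sure assertion, and dominated convergence gives the assertion in mean. $\square$

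## 4. Interpretation and conclusion

**4.1. The identifiability condition.** H1–H4 alone do not imply consistency. Take $X=0$, $L=0$, $R$ uniform on $[2,3]$, and an independent $Y$ uniform on $\{1,4\}$. Then H1–H4 hold with $a=1/2$ and $b=3/2$. Every uncensored response equals $1$, so an exact minimizer eventually has $q_n(0)=1$, whereas $q(0)=5/2$.

Moreover, (I) asks no more than the proof in [12] does. Under H1–H4, the expected weighted loss of $g$ is $E[1_{\{a<Y<b\}}(g(X)-Y)^2]$. That proof equates it with $E(g(X)-Y)^2$. Equality for just two distinct constant functions $g$ already forces $a<Y<b$ almost surely, and hence (I).

**4.2. The activation.** Theorem 3.1 covers the step, logistic, arctangent and hyperbolic tangent activations, as well as the Gaussian and cosine squashers. The general discussion of activations in [12] also mentions linear and trigonometric functions, but the theorem cannot extend to them.

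For linear $\sigma$ and $d=1$, every $q_n$ is monotone, so a general $q$ cannot be recovered.

For $\sigma=\sin$, take $X$ and $Y$ independent and uniform on $[0,1]$ and $[1,3]$. Take $L=0$ and an independent $R$ uniform on $[4,5]$, so that nothing is censored. The $X_i$ are almost surely linearly independent over $\mathbb Q$. By Kronecker's theorem, the networks $2+\sin(\varpi x)$ then bring the criterion arbitrarily close to $0$. Exact interpolation has probability zero when $3k_n+1<n$, because a smooth image of $\mathbb R^{3k_n+1}$ is a null set in $\mathbb R^n$. Under (3.1), the minimizer defined in [12] therefore almost surely fails to exist for large $n$. A shift of the bias gives the same conclusion for $\sigma=\cos$.

**4.3. Conclusion.** The size of the network class enters the uniform law only through the deterministic inequality (3.4). Its random factor $\Delta_n$ does not depend on the width, the weight bound or the activation. For this reason $k_n$ needs no upper bound, and one application of the Borel–Cantelli lemma gives both modes of convergence. We do not claim that (3.2) is the weakest possible growth condition.
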